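# CONSENSUS CLUSTERING OF POSTERIOR DRAWS: A SHARP FACTORIZATION THRESHOLD AND A WALLIS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ clusterings of $n$ objects are drawn from a Bayesian posterior and merged into a consensus. Known error rates for this procedure rest on a surrogate model in which labels are perturbed independently, all with the same probability. We analyze the actual posterior of a stochastic block model, under an arbitrary prior on a regular class of parameters. We first show that independence has a sharp threshold, at half the information needed for exact recovery. The total variation distance from the posterior to the nearest product measure tends to zero above the threshold and, for nondegenerate connectivity, to one below it. We then find the exact risk of consensus when the ratios of the edge probabilities tend to one. For odd $N$, the barycenter is asymptotically optimal among all aggregators, and its risk is the Bayes risk times $\prod_{j>N/2}4j^2/(4j^2-1)$, a tail of Wallis' product for $\pi/2$. Its distance to the posterior center decays as $N^{-1/2}$, whereas the surrogate predicts exponential decay.

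## 1 INTRODUCTION

A Bayesian cluster analysis usually ends with a sample of partitions, from which one summary must be produced. Encode a partition of $n$ objects into $K$ groups by a vector in $[K]^n$. Since cluster names are arbitrary, two vectors are compared by the misclassification rate
$$\operatorname{Mis}(y,y')=\min_\sigma\frac1n\sum_{i=1}^n1\{y_i\ne\sigma(y_i')\},$$
where $\sigma$ ranges over permutations of $[K]$. A standard summary of draws $z^1,\dots,z^N$ is their barycenter
$$\widehat z\in\operatorname*{argmin}_{y\in[K]^n}\sum_{j=1}^N\operatorname{Mis}(y,z^j).\tag{1}$$

Zhou, Dudeja and Amini [20] study aggregation under a random perturbation model (RPM). Each input is obtained from a central partition by resampling every label independently with a common probability and then renaming the clusters. They show that the center can be estimated with an error exponentially small in $N$.

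Their main motivation is posterior aggregation, and their Appendix E passes from a concentrated posterior to the RPM through two kinds of approximation. The principal one is *independence*: the posterior is replaced by the product of its marginals. It is supported there by simulations on a stochastic block model (SBM). The other is *homogeneity*: all objects are given the same noise distribution. This leaves two questions. When does a concentrated posterior factorize? And what does consensus achieve on actual posterior draws?

**Our contributions** We answer both questions for the SBM. Let $D$ be the Chernoff information between the two closest clusters. The posterior concentrates when $D\to\infty$, and exact recovery begins at $D\approx\log n$ [1; 2; 15].

1. We prove a Bernstein–von Mises type theorem for partitions. If $D-\frac12\log n\to+\infty$, the posterior is approximated in total variation by an explicit product measure (Section 2.2).
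2. We prove the converse. If $D-\frac12\log n\to-\infty$ and the connectivity is nondegenerate, the posterior is asymptotically singular to every product measure. Thus concentration does not imply factorization, and the transition has bounded width (Section 2.2).
3. When the ratios of the edge probabilities tend to one, we find the smallest error attainable from an odd number $N$ of draws, with its exact constant, for estimating either the truth or the posterior center. The barycenter attains both. The constants depend only on $N$ and hold on both sides of the threshold (Section 3.2).

**Related work** Exponential convergence of consensus under independent label noise goes back to Topchy et al. [16]. Jain [11] studies mean partitions as $N\to\infty$ for a fixed distribution. Wade and Ghahramani [17] develop barycenters as Bayesian summaries.

For block models with strong signal, the label posterior converges to a point mass [6; 14], and variational parameter estimates are asymptotically normal [5]. Below exact recovery, the literature gives posterior contraction [12], optimal misclassification rates [18; 9; 21], and variational or Gibbs iterations attaining the optimal exponent [19; 13]. These results control the number of wrong labels. To our knowledge, neither the factorization threshold nor the exact risk of aggregating posterior draws has been determined before.

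## 2 FACTORIZATION OF THE POSTERIOR

Write $[y]$ for the unlabeled partition defined by $y\in[K]^n$. For a distribution $\nu$ on $[K]^n$, let $[\nu]$ be the induced distribution on partitions.

### 2.1 THE MODEL

Fix $K\ge2$ and $c_0\in(0,1)$. Let $q=q_n$ and $\delta=\delta_n$ satisfy
$$0<\delta\le q/c_0,\qquad q+\delta\le1-c_0,\qquad \lambda:=n\delta^2/q\to\infty,\qquad\lambda\le c_0^{-1}\log n.$$
Both sparse and dense graphs are allowed. Since $c_0$ is arbitrary, the last condition excludes only signals far beyond exact recovery.

Let $\Theta_n$ be the set of pairs $\theta=(\alpha,B)$ in which $\alpha$ is a probability vector with entries at least $c_0$, and $B\in[q,q+\delta]^{K\times K}$ is symmetric with $\max_b|B_{kb}-B_{lb}|\ge c_0\delta$ for all $k\ne l$.

**Definition 1** (Bayesian SBM)**.** Let $\Pi_n$ be any probability measure on $\Theta_n$. Draw $\theta\sim\Pi_n$, then i.i.d. labels $z_i\sim\alpha$, then independent edges $A_{ij}=A_{ji}\sim\mathrm{Ber}(B_{z_iz_j})$ for $i<j$. The posterior $\mu$ is the law of $z$ given $A$.

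All expectations refer to this joint law. A point mass $\Pi_n$ corresponds to known parameters. Define
$$D_{kl}=\max_{0\le t\le1}\Big\{-n\sum_b\alpha_b\log\big[B_{kb}^tB_{lb}^{1-t}+(1-B_{kb})^t(1-B_{lb})^{1-t}\big]\Big\},\qquad D=\min_{k\ne l}D_{kl}.\tag{2}$$
Each $D_{kl}$ is of order $\lambda$. Let $\underline D$ and $\overline D$ be the infimum and supremum of $D$ on the support of $\Pi_n$.

With $f(a;p)=p^a(1-p)^{1-a}$, the full conditional of object $i$ is
$$\eta_i(k)=\mathbb P(z_i=k\mid A,\theta,z_{-i})\ \propto\ \alpha_k\prod_{j\ne i}f(A_{ij};B_{kz_j}).\tag{3}$$

### 2.2 THE THRESHOLD

**Theorem 1** (Factorization)**.**

*(a) If $\gamma:=\sqrt n\,e^{-\underline D}\to0$, then, for large $n$ and a constant $C=C(K,c_0)$,*
$$\mathbb E\,\mathrm{TV}\big([\mu],[\eta_1\otimes\cdots\otimes\eta_n]\big)\le C\sqrt\gamma.$$

*(b) Suppose that $\sqrt n\,e^{-\overline D}\to\infty$ and that, on the support of $\Pi_n$,*
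$$|B_{kl}-\sqrt{B_{kk}B_{ll}}|\ge c_0\delta\qquad(k\ne l).\tag{4}$$
*Then $\inf_\nu\mathrm{TV}([\mu],[\nu])\to1$ in probability, where $\nu$ ranges over all product measures on $[K]^n$. The same holds for mixtures of any fixed number of product measures.*

Condition (4) says that an edge couples the labels of its endpoints. It holds in the planted partition model. Consider, for example, two equally likely clusters with edge probabilities $a\log n/n$ within and $b\log n/n$ between them, where $a,b>0$.

| $(\sqrt a-\sqrt b)^2$ | Posterior on partitions |
|---|---|
| in $(0,1)$ | concentrated, but singular to every product |
| in $(1,2)$ | a product that is not a point mass |
| above $2$ | a point mass [1; 15] |

The location of the threshold has a simple heuristic explanation. About $ne^{-D}/\sqrt\lambda$ objects have an uncertain label, and each entry of $A$ carries information of order $\lambda/n$. The entries between uncertain objects therefore carry total information of order $ne^{-2D}$.

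Given $A$, the pair $(\theta,z)$ is itself a posterior draw. Part (a) therefore also holds when (3) is evaluated at a posterior draw of the parameters and labels. Above the threshold, one such draw and one pass over the graph recover the entire posterior on partitions.

### 2.3 LITERATURE COMPARISON

General product approximations for dependent discrete variables, such as [4; 7], control a bounded number of typical coordinates or tolerate errors in $o(n)$ labels. In our setting a point mass already meets that standard. Theorem 1 concerns all $n$ labels jointly.

The proofs use several existing ideas. Leave-one-out analysis of local refinement appears in [9]. Exponential tilting combined with the Berry–Esseen theorem is used by Zhou and Li [21] to find the polynomial prefactor of the error rate. Our entropy bound is a total correlation argument of the kind discussed in [4]. The converse uses a two-copy identity known in physics as the swap trick [10].

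## 3 OPTIMAL AGGREGATION

In this section we assume $\delta/q\to0$. This holds automatically when the average degree is much larger than $\log n$, and it also permits slowly growing degrees. No condition on $D-\frac12\log n$ is needed.

### 3.1 A SINGLE-OBJECT ORACLE

Consider an oracle that knows $x=(\theta,z_{-1})$ and must estimate $z_1$. Its posterior is $\eta=\eta_1$, and its conditional error is $r(\eta)$, where $r(u)=1-\max_ku_k$. Call a parameter–label pair *regular* if its class frequencies are within $n^{-1/3}$ of $\alpha$. Put
$$\rho_{kl}=\sqrt{\frac{\alpha_k\alpha_l}{\pi D_{kl}}}\,e^{-D_{kl}},\qquad\rho=\sum_{k<l}\rho_{kl}\asymp\frac{e^{-D}}{\sqrt\lambda},\qquad\bar\rho=\mathbb E\rho.$$
Let $u_v=1/(1+e^{-v})$ and let $e_k$ be the standard basis vectors. For a function $\phi$ on the probability simplex, set
$$\mathcal M_{kl}(\phi)=\frac12\int_{\mathbb R}\cosh(v/2)\,\phi\big(u_ve_k+(1-u_v)e_l\big)\,dv.$$
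In particular, $\mathcal M_{kl}(r)=1$.

**Proposition 1.** *Assume $\delta/q\to0$. Let $\phi$ be a measurable function on the simplex with $0\le\phi\le Cr$, continuous at almost every point of each edge. Then, uniformly over regular $x$,*
$$\mathbb E[\phi(\eta)\mid x]=\sum_{k<l}\rho_{kl}\mathcal M_{kl}(\phi)+o(\rho).$$

The errors thus come from a small set of objects whose log-odds between two clusters are of order one. The RPM instead spreads the uncertainty evenly over all objects.

### 3.2 THE EXACT RISK OF CONSENSUS

Let the *posterior center* $\bar z$ be any minimizer of $y\mapsto\mathbb E[\operatorname{Mis}(y,z)\mid A]$, and let $\mathcal R=\mathbb E\operatorname{Mis}(\bar z,z)$ be the Bayes risk. Draw $z^1,\dots,z^N$ independently from $\mu$. An *aggregator* is any $[K]^n$-valued function $T$ of $[z^1],\dots,[z^N]$. It may know the prior, but it does not see $A$. For odd $N$, define
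$$W_N=\frac{\Gamma(\frac N2)\Gamma(\frac N2+1)}{\Gamma(\frac{N+1}2)^2}=\prod_{j>N/2}\frac{4j^2}{4j^2-1},\qquad V_N=2^{1-N}\binom{N-1}{(N-1)/2}.$$

**Theorem 2** (Wallis law)**.** *Assume $\delta/q\to0$ and fix an odd $N$. Then $\mathcal R=(1+o(1))\bar\rho$ and*
$$\inf_T\mathbb E\operatorname{Mis}(T,z)=(W_N+o(1))\mathcal R,\qquad\inf_T\mathbb E\operatorname{Mis}(T,\bar z)=(V_N+o(1))\mathcal R.$$
*The barycenter (1) attains both. So does one step of the local refinement of [20], started from any input.*

The refinement moves each object to the cluster with whose other members it is most often co-clustered, on average, in the inputs.

| $N$ | 1 | 3 | 5 | 9 | large |
|---|---|---|---|---|---|
| $W_N$ | $\pi/2$ | $3\pi/8$ | 1.104 | 1.057 | $\approx1+1/(2N)$ |
| $V_N$ | 1 | $1/2$ | $3/8$ | 0.273 | $\approx\sqrt{2/(\pi N)}$ |

Consensus can remove at most a fraction $1-2/\pi\approx36\%$ of the errors of one draw, and nine draws deliver about nine tenths of that gain. Under an RPM whose inputs are at distance $\mathcal R$ from the center, a majority of three is at distance $O(\mathcal R^2)$. For the posterior, the best possible distance is $\mathcal R/2$. Homogeneity therefore changes the rate even where independence is valid.

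The error of a majority of conditional draws has the same form as the limiting nearest-neighbor risk, for which Cover and Hart [8] give the worst-case factor 2 at $N=1$. The constant $\pi/2$ has a counterpart in high signal-to-noise expansions for Gaussian channels [3].

## 4 CONCLUSION AND DISCUSSION

The SBM posterior starts to factorize at half the exact recovery threshold. The refinement proposed in [20] remains optimal on actual posterior draws, but its error is governed by $W_N$ and $V_N$. Some cases remain open.

**The critical window and fixed contrast.** We have not identified the limiting distance to product measures when $D-\frac12\log n$ converges. Theorem 1 allows $\delta\asymp q$, but Theorem 2 does not. There the log-odds may lie on a lattice, and we expect model-dependent constants.

**Other posteriors.** We assume fixed $K$, a correctly specified prior and independent draws. Dirichlet process priors and correlated Markov chain output require further work.

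## REFERENCES

[1] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

[2] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[3] A. Alvarado, F. Brännström, E. Agrell, T. Koch. High-SNR asymptotics of mutual information for discrete constellations with applications to BICM. *IEEE Trans. Inf. Theory*, 2014.

[4] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[5] P. Bickel, D. Choi, X. Chang, H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.*, 2013.

[6] A. Celisse, J.-J. Daudin, L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.*, 2012.

[7] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

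[8] T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.

[9] C. Gao, Z. Ma, A. Zhang, H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.

[10] M. Hastings, I. González, A. Kallin, R. Melko. Measuring Renyi entanglement entropy in quantum Monte Carlo simulations. *Phys. Rev. Lett.*, 2010.

[11] B. Jain. Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061.

[12] B. Kleijn, J. van Waaij. Asymptotic uncertainty quantification for communities in sparse planted bi-section models. arXiv:1810.09533.

[13] B. Liu, J. Wang, M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

[14] M. Mariadassou, C. Matias. Convergence of the groups posterior distribution in latent or stochastic block models. *Bernoulli*, 2015.

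[15] E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. *STOC*, 2015.

[16] A. Topchy, M. Law, A. Jain, A. Fred. Analysis of consensus partition in cluster ensemble. *ICDM*, 2004.

[17] S. Wade, Z. Ghahramani. Bayesian cluster analysis: point estimation and credible balls. *Bayesian Anal.*, 2018.

[18] A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

[19] A. Zhang, H. Zhou. Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.*, 2020.

[20] Z. Zhou, G. Dudeja, A. Amini. Statistical guarantees for consensus clustering. *ICLR*, 2023.

[21] Z. Zhou, P. Li. Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.

# Supplementary material

## A AUXILIARY LEMMAS

Put $\iota=\delta^2/q=\lambda/n$. Constants $c,C$ do not depend on $n$ or $\Pi_n$, and all $o(\cdot)$ terms are uniform over $\Theta_n$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $\bar\rho,\gamma\ge n^{-C}$, negligible terms can be absorbed in our bounds. By Hoeffding's inequality, $(\theta,z)$ and $(\theta,z_{-1})$ are regular w.o.p.

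Let $h^2(u,u')=\sum_k(\sqrt{u_k}-\sqrt{u'_k})^2$. We use $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}$, and subadditivity of $h^2$ over products. The square root of the probability of an event is 1-Lipschitz in $h$, and hence so is $\sqrt r$.

Applying a uniform random relabeling to $(\theta,z)$ changes none of the statements. We therefore assume that $\Pi_n$, and thus $\mu$, is invariant under relabeling.

To *align* one vector to another is to relabel it so as to minimize their Hamming distance $d_H$, breaking ties uniformly. Attached parameters are relabeled with it. If $z$ is regular and $d_H(y,z)=o(n)$, every other relabeling of $y$ is at distance at least $cn$ from $z$. Consequently, when $\operatorname{Mis}(y,z)=o(1)$, aligning $y$ to $z$, to $z_{-i}$, or to a vector within $o(n)$ of $z$ gives the same result.

### A.1 TWO POSTERIOR DRAWS ARE CLOSE

For two parameter–label pairs whose labels differ in $d$ places, define their discrepancy by
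$$s=\iota d+\|\alpha-\alpha'\|_\infty+\frac{n\delta}q\max_{k,l}|B_{kl}-B'_{kl}|.$$

**Lemma 1.** *Let $(\theta',z')$ be an independent posterior draw, aligned to $z$. There is a deterministic $\varepsilon_n\to0$ such that its discrepancy from $(\theta,z)$ satisfies $s\le\varepsilon_n$ w.o.p. If $\lambda\ge c\log n$, then also $\mathbb Es\le C(\iota\,\mathbb Ed+\sqrt\iota)$.*

*Proof.* Let $\zeta_d=d\log(enK/d)+\log^2n$, with $\zeta_0=\log^2n$. Then $\zeta_d\le Cn$. Any $y$ with $d_H(y,z)=d$ defines cells $C_{kk'}=\{i:z_i=k,\ y_i=k'\}$. There are at most $(enK/d)^d$ such $y$. By Bernstein's inequality and a union bound, w.o.p.
$$\Big|\sum_{\{i,j\}\in E}(A_{ij}-B_{kl})\Big|\le C\big(\sqrt{q|E|\zeta_d}+\zeta_d\big)\tag{5}$$
for every $y$ and every set $E$ consisting of all pairs joining two cells $C_{kk'}$ and $C_{ll'}$, possibly equal. This property is invariant under relabeling, so w.o.p. it also holds for $(\theta',z')$. Apply both versions to the cells of $z$ and $z'$ and subtract. Since $|B_{kl}-B'_{k'l'}|\le Cq$, we get
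$$|E|\,(B_{kl}-B'_{k'l'})^2\le Cq\zeta_d.\tag{6}$$

For each $l$, choose $\sigma(l)$ with $|C_{l\sigma(l)}|\ge cn$. Suppose that $C_{k_1k'}$ and $C_{k_2k'}$, with $k_1\ne k_2$, both have size at least $v$. Choose $l$ with $|B_{k_1l}-B_{k_2l}|\ge c_0\delta$. One of these two entries differs from $B'_{k'\sigma(l)}$ by at least $c_0\delta/2$, so (6) gives $v\le C\zeta_d/\lambda=o(n)$. Hence $\sigma$ is a permutation, and every cell other than the $C_{l\sigma(l)}$ has size at most $C\zeta_d/\lambda$. By minimality of $d$,
$$\iota d\le C\zeta_d/n,\qquad d/n\le C/\lambda.\tag{7}$$

Let $\widehat\alpha$ be the class frequencies of $z$, and put
$$\mathrm{err}=\|\widehat\alpha-\alpha\|_\infty+\frac\delta{qn}\max_{k,l}\Big|\sum_{i<j:\ \{z_i,z_j\}=\{k,l\}}(A_{ij}-B_{kl})\Big|.$$
Define $\mathrm{err}'$ likewise for $(\theta',z')$. Both are $o(1)$ w.o.p., by regularity and (5) with $d=0$. A variance calculation bounds their means by $C\sqrt\iota$.

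The pairs joining $C_{kk}$ and $C_{ll}$ number at least $cn^2$. They form the $(k,l)$ block of either labeling, apart from boundedly many sets covered by (5), each of size at most $dn$. Subtracting the two centered sums over these pairs gives
$$\frac{n\delta}q|B_{kl}-B'_{kl}|\le C\big(\mathrm{err}+\mathrm{err}'+\sqrt{\iota d\,\zeta_d/n}+\zeta_d/n\big).$$
Also $\|\alpha-\alpha'\|_\infty\le\mathrm{err}+\mathrm{err}'+d/n$. With (7), we obtain $s\le C(\mathrm{err}+\mathrm{err}'+\zeta_d/n)$ w.o.p.

The first claim follows because $d/n\le C/\lambda$ forces $\zeta_d/n=o(1)$. For the second, note that $s\le C\lambda$ always, and that $\zeta_d/n\le C(\iota d+\sqrt\iota)$ when $\lambda\ge c\log n$. ∎

### A.2 STABILITY OF THE ORACLE

Fix $k\ne l$ and let $t$ attain (2). Let $\Lambda_b(t)$ denote the logarithm in (2). It vanishes at $0$ and $1$, and $\Lambda_b''\asymp(B_{kb}-B_{lb})^2/q$ on $[0,1]$. Hence $\Lambda_b$ and $\Lambda_b'$ are $O(\iota)$. Taylor expansion at the optimum gives $D_{kl}\asymp t^2\lambda\asymp(1-t)^2\lambda$. Thus $c\le t\le1-c$ and $D_{kl}\asymp\lambda$.

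Let $J$ be a set of objects with class counts $\tau n\alpha_b+o(n/\lambda)$, where $\tau\in\{\frac12,1\}$. Let $P_k$ be the law of the edges from an outside object of class $k$ to $J$. Put $S=\log(P_k/P_l)$, and let $Q\propto P_k^tP_l^{1-t}$. Then
$$P_k=e^{-\tau D_{kl}+o(1)}e^{(1-t)S}Q,\qquad P_l=e^{-\tau D_{kl}+o(1)}e^{-tS}Q.\tag{8}$$
Under $Q$ the edges are independent with means in $[q,q+\delta]$. Optimality of $t$ gives $\mathbb E_QS=o(1)$. Moreover $\operatorname{Var}_QS\asymp\lambda$, and the centered summands of $S$ are $O(\delta/q)$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\sup_v\Big|Q\Big(\frac{S-\mathbb E_QS}{\sqrt{\operatorname{Var}_QS}}\le v\Big)-\Phi(v)\Big|\le\frac{C\delta}{q\sqrt\lambda}.\tag{9}$$
So every unit interval has probability at most $C/\sqrt\lambda$, and
$$\sup_v\mathbb E_Qe^{-c|S+v|}\le C/\sqrt\lambda.\tag{10}$$

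Let $a=(A_{1j})_{j\ge2}$. For $x=(\theta,z_{-1})$, put $F_k^x(a)=\alpha_k\prod_jf(a_j;B_{kz_j})$. Given $x$, the row $a$ has mass function $\sum_kF_k^x$; write $\mathbb E_x$ for the corresponding expectation. For a second pair $x'=(\theta',z'_{-1})$, let $\eta'$ be its version of (3). Put $\Delta_k=\log(F_k^{x'}/F_k^x)$ and $\psi(v)=\cosh(2v)-1$.

**Lemma 2.** *Let $x$ be regular, and let $x'$ be fixed with discrepancy $s\le1$ from $x$. Then*
$$\mathbb E_xr(\eta)\le C\rho,\qquad\mathbb E_x\big[r(\eta)\psi(\|\Delta\|_\infty)\big]\le C\rho s,\qquad\mathbb E_x\mathrm{KL}(\eta\|\eta')\le C\rho s.$$

*Proof.* We have $r(\eta)\sum_kF_k^x\le\sum_{k<l}\min(F_k^x,F_l^x)$. By (8), each minimum is at most $Ce^{-D}e^{-c|S|}Q$, with the $S$ and $Q$ of that pair. The first bound follows from (10).

For the second, it suffices to show that $\mathbb E_Q[e^{-c|S|}\psi(\Delta_b)]\le Cs/\sqrt\lambda$ for each class $b$. Let $p_j=B_{bz_j}$ and $p_j'=B'_{bz'_j}$, so that $(\delta/q)\sum_j|p_j-p_j'|\le s$. Write
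$$\Delta_b=\mathbb E_Q\Delta_b+\sum_j\beta_j(a_j-\mathbb E_Qa_j),\qquad|\beta_j|\le C|p_j-p_j'|/q\le C.$$
Then $q\sum_j\beta_j^2\le Cs$. The derivative of $p\mapsto\mathbb E_Q\log f(a_j;p)$ is $O(\delta/q)$ on $[q,q+\delta]$, so $|\mathbb E_Q\Delta_b|\le Cs$.

Split the indices into $J_1$ and $J_2$, each holding half of every class up to rounding. Let $Y_1,Y_2$ be the corresponding centered sums. Then
$$\psi(\Delta_b)\le\psi(3\mathbb E_Q\Delta_b)+\psi(3Y_1)+\psi(3Y_2).$$
The first term is at most $Cs$. Since the $\beta_j$ are bounded, $\mathbb E_Qe^{\pm6Y_1}\le e^{Cs}$, so $\mathbb E_Q\psi(3Y_1)\le Cs$. Condition on the edges in $J_1$ and apply (10) to $J_2$. This gives $\mathbb E_Q[e^{-c|S|}\psi(3Y_1)]\le Cs/\sqrt\lambda$. The term $Y_2$ is symmetric, which proves the second bound.

Finally, let $k^*$ maximize $\eta$ and put $v_k=\Delta_k-\Delta_{k^*}$. Then
$$\mathrm{KL}(\eta\|\eta')=\log\sum_k\eta(k)e^{v_k}-\sum_k\eta(k)v_k\le\sum_{k\ne k^*}\eta(k)(e^{v_k}-1-v_k)\le2r(\eta)\psi(\|\Delta\|_\infty).\qquad∎$$

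### A.3 THE ORACLE ADDS LITTLE INFORMATION

Let $w$ be an independent draw from $\mu$, aligned to $z$. Let $\mu^\circ$ be the law of $z$ given $(A,w)$, and let $m_i$ be its marginals.

The law of $(z,w,A)$ is invariant under simultaneous relabeling. So, given $([z],[w],A)$, the vector $w$ is a uniform labeling of $[w]$. It follows that $[z]$ and $w$ are independent given $A$, and therefore
$$[\mu^\circ]=[\mu].\tag{11}$$
Let $\eta^\circ$ be the law of $z_1$ given $(A,w,x)$, and let $\kappa=I(z_1;x\mid A,w)$ be the conditional mutual information.

**Lemma 3.** *We have $\kappa=o(\bar\rho)$, $\mathbb Eh^2(\eta^\circ,\eta)=\mathrm{negl}$, and $\mathbb Eh^2(m_1,\eta)\le2\kappa+\mathrm{negl}$. If $\gamma\to0$, then $n\kappa\le C\gamma$.*

*Proof.* W.o.p., $w$ is recovered by aligning any labeling of $[w]$ to $z_{-1}$. Since $[w]$ is independent of $(\theta,z)$ given $A$, Fano's inequality yields
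$$\mathbb E\,\mathrm{KL}(\eta^\circ\|\eta)=I(z_1;w\mid A,x)\le H(w\mid[w],x)=\mathrm{negl}.\tag{12}$$
Also $\mathbb E\,\mathrm{KL}(\eta^\circ\|m_1)=\kappa$. These two facts give the Hellinger bounds.

Let $A_{-1}$ be the graph without object 1. Draw from the law of $x$ given $A_{-1}$, using fresh randomness. Let $x'$ be this draw aligned to $z_{-1}$, and let $x''$ be the same draw aligned to $w_{-1}$. Lemma 1 applies also with $n-1$ objects; take $\varepsilon_n$ large enough for both sizes. Then w.o.p. $x'=x''$, and w.o.p. the event $G=\{x\text{ regular},\ s(x,x')\le\varepsilon_n\}$ occurs.

Predict $z_1$ by the version of (3) built from $x''$, mixed with weight $e^{-n}$ with the uniform distribution. This predictor uses only $(A,w)$ and fresh randomness, and its log-loss is at most $n+\log K$. Therefore
$$H(z_1\mid A,w)\le\mathbb E[-1_G\log\eta'(z_1)]+\mathrm{negl}.$$
Given $(x,x')$, the pair $(z_1,a)$ still has mass function $F_k^x(a)$. By Lemma 2, the right side is at most $H(z_1\mid A,x)+C\,\mathbb E[1_G\rho s]+\mathrm{negl}$. Together with (12),
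$$\kappa\le C\,\mathbb E[1_G\,\rho\,s(x,x')]+\mathrm{negl}.\tag{13}$$
In particular, $\kappa\le C\varepsilon_n\bar\rho+\mathrm{negl}=o(\bar\rho)$.

We now feed this bound back into (13). It gives
$$\mathbb Er(m_1)\le2\mathbb Er(\eta)+2\mathbb Eh^2(m_1,\eta)\le C\bar\rho.$$
Two independent draws from $\mu^\circ$ thus differ in at most $Cn\bar\rho$ places on average. By (11), $\mathbb Ed\le Cn\bar\rho$ in Lemma 1. The same holds with $n-1$ objects, since $D$ changes by $O(\iota)$.

If $\gamma\to0$, then $\lambda\ge c\log n$ and $\rho\le C\gamma/\sqrt{n\lambda}$ on the support of the prior. Lemma 1 and (13) give
$$n\kappa\le Cn\frac\gamma{\sqrt{n\lambda}}\Big(\frac{\lambda\gamma}{\sqrt{n\lambda}}+\sqrt{\frac\lambda n}\Big)+\mathrm{negl}\le C\gamma.\qquad∎$$

## B PROOFS

### B.1 PROOF OF THEOREM 1(a)

By the chain rule and exchangeability of the objects,
$$\mathbb E\,\mathrm{KL}\Big(\mu^\circ\,\Big\|\,\bigotimes_im_i\Big)=\sum_iI(z_i;z_1,\dots,z_{i-1}\mid A,w)\le n\kappa.$$
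Lemma 3 also gives $\mathbb Eh^2(\bigotimes_im_i,\bigotimes_i\eta_i)\le2n\kappa+\mathrm{negl}$. Hence $\mathbb E\,\mathrm{TV}(\mu^\circ,\bigotimes_i\eta_i)\le C\sqrt\gamma$. Passing to partitions and using (11) finishes the proof. ∎

### B.2 PROOF OF THEOREM 1(b)

A product measure conditioned on a product set is still a product measure. We divide the label space into such sets, on which the posterior is far from every product. The division uses $\theta$; the last step removes this dependence.

**Step 1: selecting uncertain objects without examining the edges between them.** Fix $\theta$, and call the two classes attaining $D$ classes 1 and 2. Set
$$M=\min\{\log n,(\sqrt ne^{-\overline D})^{1/2}\}\to\infty,\qquad n_0=\lceil M/\sqrt\iota\rceil.$$
Then $n_0^3\iota^2\to0$ and $n\rho\ge cM^2/\sqrt\iota\gg n_0$.

Split the objects into fixed halves $U_1,U_2$. For $i\notin J$, put
$$S_i(J)=\sum_{j\in J}\log\frac{f(A_{ij};B_{1z_j})}{f(A_{ij};B_{2z_j})}.$$
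For a large constant $L$, define
$$H_1=\{i\in U_2:z_i\in\{1,2\},\ |S_i(U_1)|\le\sqrt\lambda\},\qquad H_2=\{i\in H_1:|S_i(U_1)+S_i(U_2\setminus H_1)|\le L\}.$$
Let $H$ consist of the first $n_0$ members of $H_2$, and let $H=\emptyset$ if there are fewer. Call $i\in H$ *uncertain* if $|S_i(H^c)|\le L+1$. We claim that, with probability $1-o(1)$, $|H|=n_0$ and at least three quarters of its members are uncertain.

Condition on labels that are regular in both halves. By (8), $\mathbb P(i\in H_1)\le Ce^{-D/2+\sqrt\lambda}$. Markov's inequality gives $|H_1|\le ne^{-D/4}=o(n/\lambda)$ with probability $1-o(1)$. On this event, (8) and (9) apply to $U_2\setminus H_1$.

Given also the edges between the halves, the events $\{i\in H_2\}$ for $i\in H_1$ are independent. If $L$ is large, (9) gives $Q(|S+v|\le L)\ge c/\sqrt\lambda$ for all $|v|\le\sqrt\lambda$. By (8), an object $i\in U_2$ of class 1 therefore enters $H_2$ with conditional probability at least $p(S_i(U_1))$, where
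$$p(v)=c\lambda^{-1/2}e^{-D/2-(1-t)v}1\{|v|\le\sqrt\lambda\}\le1.$$
The variables $p(S_i(U_1))$ are independent given the labels. By (8) and (9) for $U_1$, each has mean at least $c\lambda^{-1/2}e^{-D}$. Applying Chebyshev's inequality to their sum, and then conditionally to $|H_2|$, gives $|H_2|\ge cn\rho\ge n_0$ with probability $1-o(1)$.

The selection has used no edge inside $H_1$. For $i\in H$, the remaining term $S_i(H_1\setminus H)$ thus has conditional mean and variance $O(|H_1|\iota)=o(1)$. Markov's inequality proves the claim.

The *box* of $z$ is the set of vectors that equal $z$ outside $H$ and take values in $\{1,2\}$ on $H$. All vectors in a box produce the same $H_1$, $H_2$ and $H$. For fixed $(\theta,A,z_{U_1})$, the boxes therefore partition $[K]^{U_2}$.

Condition on $\theta$, the box, and all edges not inside $H$. By Bayes' rule, $z_H$ has a product law $\varpi$, with log-odds $\log(\alpha_1/\alpha_2)+S_i(H^c)$. Given $z_H$, the edges inside $H$ retain their original law.

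**Step 2: the posterior on a box is far from every product.** Keep this conditioning, and assume the event in the claim. For $y\in\{1,2\}^H$ and $i<j$ in $H$, set
$$\bar f_{ij}(\cdot)=\mathbb E_{y\sim\varpi}f(\cdot\,;B_{y_iy_j}),\qquad\ell_{ij}(y)=\frac{f(A_{ij};B_{y_iy_j})}{\bar f_{ij}(A_{ij})},\qquad\ell=\prod_{i<j}\ell_{ij},\qquad Z=\mathbb E_\varpi\ell.$$
With $\bar Q=\bigotimes\bar f_{ij}$, the inside edges have law $Z\bar Q$. The posterior on the box is $\mu_H=\varpi\ell/Z$. Let $\mathcal A$ be the maximum of $\sum_y\sqrt{\mu_H(y)\nu(y)}$ over product measures $\nu$.

Split $H$ into two parts, each with at least $n_0/4$ uncertain objects. View $\sqrt{\mu_H}$ as a matrix $X$ whose rows and columns are indexed by the labelings of the two parts. Let $y,y'$ be independent draws from $\varpi$, and obtain $\tilde y,\tilde y'$ by exchanging their second parts. Since $\varpi(y)\varpi(y')=\varpi(\tilde y)\varpi(\tilde y')$,
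$$\mathcal A^4\le\|X\|_{\rm op}^4\le\operatorname{tr}\big((XX^T)^2\big)=Z^{-2}\,\mathbb E_{y,y'}\sqrt{\ell(y)\ell(y')\ell(\tilde y)\ell(\tilde y')}.$$
The normalizer cancels in $\mathbb E\mathcal A^2=\mathbb E_{\bar Q}[Z\mathcal A^2]$. Jensen's inequality then gives
$$(\mathbb E\mathcal A^2)^2\le\mathbb E_{y,y'}\prod_{i<j}(1+g_{ij}),\qquad1+g_{ij}=\mathbb E_{\bar Q}\sqrt{\ell_{ij}(y)\ell_{ij}(y')\ell_{ij}(\tilde y)\ell_{ij}(\tilde y')}.\tag{14}$$
Under $\bar Q$, each $\ell_{ij}$ lies in $[c,C]$ and has mean one and variance $O(\iota)$. A second-order Taylor bound gives $|g_{ij}|\le C\iota$.

For either value of the edge, $\ell_{ij}(y)\ell_{ij}(y')$ and $\ell_{ij}(\tilde y)\ell_{ij}(\tilde y')$ both have mean one over $y,y'$. Hence
$$\mathbb E_{y,y'}g_{ij}=-\tfrac12\,\mathbb E_{y,y'}\mathbb E_{\bar Q}\Big(\sqrt{\ell_{ij}(y)\ell_{ij}(y')}-\sqrt{\ell_{ij}(\tilde y)\ell_{ij}(\tilde y')}\Big)^2\le0.$$
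Suppose that $i,j$ are uncertain and lie in different parts. Retain only the outcome $A_{ij}=1$, $y_i=y_j=1$, $y_i'=y_j'=2$. By (4),
$$\mathbb E_{y,y'}g_{ij}\le-c\big(\sqrt{B_{11}B_{22}}-B_{12}\big)^2/q\le-c\iota.$$
Changing one of the independent pairs $(y_i,y_i')$ changes $\sum g_{ij}$ by at most $Cn_0\iota$. By the bounded differences bound on moment generating functions, (14) is at most
$$\mathbb E_{y,y'}e^{\sum g_{ij}}\le\exp(-cn_0^2\iota+Cn_0^3\iota^2)\le e^{-cM^2+o(1)}.$$
Since $\mathcal A\le1$ always, it follows that $\mathbb E\mathcal A\to0$ unconditionally.

**Step 3: a separating set.** Fix $\epsilon>0$, and let $\nu$ be a product measure depending arbitrarily on $A$. Write $\nu_2$ for its marginal on $U_2$. Define
$$\mathcal E(\theta,z_{U_1},A)=\{y\in[K]^{U_2}:\nu_2(y)\le\epsilon\,\nu_2(\text{box of }y)\,\mu_H(y_H)\}.$$
Summing over boxes gives $\nu_2(\mathcal E)\le\epsilon$. A box of zero $\nu_2$-mass lies in $\mathcal E$. On any other box, the conditioned measure $\nu_H$ is a product, so $\mu_H(\nu_H>\epsilon\mu_H)\le\mathcal A/\sqrt\epsilon$. Thus
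$$\mathbb P\big(z_{U_2}\notin\mathcal E(\theta,z_{U_1},A)\big)\to0.\tag{15}$$

**Step 4: removing knowledge of $\theta$.** Draw $\theta'$ from the law of $\theta$ given the labels and edges within $U_1$. Realize it as a function of these data and an independent variable $\omega$. Each of $\theta,\theta'$ has the same joint law with these data. Comparing both with the empirical class frequencies and block averages on $U_1$ gives
$$\mathbb E\|\alpha-\alpha'\|_2^2\le C/n,\qquad\mathbb E\|B-B'\|_F^2\le Cq/n^2.$$
Let $\mathbb P'$ generate all remaining labels and edges from $\theta'$ in place of $\theta$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\,\mathbb E\big[n\|\alpha-\alpha'\|_2^2+n^2\|B-B'\|_F^2/q\big]\le C.$$
Under $\mathbb P'$, the triple $(\theta',z,A)$ follows Definition 1, so (15) holds with $\theta'$ in place of $\theta$. The inequality $\mathbb P(E)\log(1/\mathbb P'(E))\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$ transfers this conclusion to $\mathbb P$.

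The set
$$\mathcal E'=\big\{y\in[K]^n:y_{U_2}\in\mathcal E\big(\theta'(y_{U_1},A,\omega),y_{U_1},A\big)\big\}$$
depends only on $(A,\omega)$. It satisfies $\nu(\mathcal E')\le\epsilon$ and $\mathbb E\mu(\mathcal E')\to1$.

For a mixture of a fixed number of products, intersect the sets obtained for its components. As $\epsilon$ is arbitrary, the total variation distance from $\mu$ to any such mixture tends to one in mean. The average $\nu^{\rm sym}$ of a mixture $\nu$ over the $K!$ relabelings is again such a mixture, and $\mathrm{TV}([\mu],[\nu])=\mathrm{TV}(\mu,\nu^{\rm sym})$. Choosing a minimizing $\nu$ for each $A$ completes the proof. ∎

### B.3 PROOF OF PROPOSITION 1

First let $\phi$ be Lipschitz and zero at the vertices. Its extension $\widetilde\phi(F)=\|F\|_1\phi(F/\|F\|_1)$ is Lipschitz on the nonnegative orthant and vanishes on the axes. With $F=F^x(a)$, we have $\mathbb E_x\phi(\eta)=\sum_a\widetilde\phi(F)$ and
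$$\Big|\widetilde\phi(F)-\sum_{k<l}\widetilde\phi(F_ke_k+F_le_l)\Big|\le CF_{(3)},\tag{16}$$
where $F_{(3)}$ is the third largest coordinate, taken to be zero if $K=2$. Indeed, the term for the two largest coordinates is within $CF_{(3)}$ of $\widetilde\phi(F)$, and every other term is $O(F_{(3)})$.

As $\delta/q\to0$, the Bernoulli log-partition function has second derivative $(1+o(1))q(1-q)$ throughout the relevant range. For $p_i\in[q,q+\delta]$ and nonnegative weights $t_i$ summing to one, it follows that
$$-\log\sum_{v\in\{0,1\}}\prod_if(v;p_i)^{t_i}=(1+o(1))\sum_{i<j}\frac{t_it_j(p_i-p_j)^2}{2q(1-q)}.$$
The same second derivative estimate gives $t=\frac12+o(1)$ and $\operatorname{Var}_QS=(8+o(1))D_{kl}$ in (8) and (9), for $\tau=1$. Taking three equal weights gives
$$\sum_a(F_kF_lF_b)^{1/3}\le e^{-(4/9+o(1))(D_{kl}+D_{kb}+D_{lb})}\le e^{-(4/3-o(1))D}=o(\rho).$$
The error in (16) therefore sums to $o(\rho)$.

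Fix $k<l$. Let $Y=\log(F_k/F_l)=S+\log(\alpha_k/\alpha_l)$ and $g(v)=\phi(u_ve_k+(1-u_v)e_l)$, so that $|g(v)|\le Ce^{-|v|}$. By (8),
$$\sum_a\widetilde\phi(F_ke_k+F_le_l)=\alpha_k^t\alpha_l^{1-t}e^{-D_{kl}+o(1)}\,\mathbb E_Q\big[(e^{(1-t)Y}+e^{-tY})g(Y)\big].$$
The error in (9) is now $o(\lambda^{-1/2})$. Hence $4\sqrt{\pi D_{kl}}\,Q(Y\in\cdot)$ converges to Lebesgue measure on bounded intervals, and it is uniformly bounded on unit intervals. The integrand is at most $Ce^{-c|Y|}$ in absolute value. The last display therefore equals $\rho_{kl}(\mathcal M_{kl}(\phi)+o(1))$.

For general $\phi$, take any sequence of regular $x$ and pass to a subsequence along which each $\rho_{kl}/\rho$ converges. Apply the Lipschitz case to $r$ times a Lipschitz function. This shows that the measures $\rho^{-1}r(u)\,\mathbb P(\eta\in du\mid x)$ converge weakly to the corresponding mixture of the measures $r\,d\mathcal M_{kl}$. The function $\phi/r$ is bounded and almost everywhere continuous under the limit, so its integrals converge too. ∎

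### B.4 PROOF OF THEOREM 2

**Step 1: the posterior center.** Let $\Psi(y)=\mathbb E[\operatorname{Mis}(y,z^1)\mid A]$. The triangle inequality gives $\operatorname{Mis}(\bar z,z)\le\Psi(\bar z)+\Psi(z)\le2\Psi(z)$. By Lemma 1 and Markov's inequality, $\Psi(z)\le\varepsilon_n+1/n$ w.o.p. Align $\bar z$ to $w$. It is then a function of $(A,w)$, and w.o.p. it is aligned to $z$. Therefore
$$\frac1n\sum_i\mathbb E[1-m_i(\bar z_i)]-\mathrm{negl}\le\mathcal R\le\mathbb Er(m_1).$$
The upper bound uses (11) and the estimator that maximizes each $m_i$. It follows that $|\mathcal R-\mathbb Er(m_1)|$ and each $\mathbb E[\max_km_i(k)-m_i(\bar z_i)]$ are negligible.

Lemma 3 gives $|\sqrt{\mathbb Er(m_1)}-\sqrt{\mathbb Er(\eta)}|=o(\sqrt{\bar\rho})$. Proposition 1 with $\phi=r$ now yields $\mathcal R=(1+o(1))\bar\rho$.

Let $k_i^*$ maximize $\eta_i$, and fix a small $\epsilon>0$. If $\bar z_i\ne k_i^*$, then one of the following holds:
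$$\max_k\eta_i(k)\le\tfrac12+2\epsilon,\qquad h(m_i,\eta_i)\ge\epsilon,\qquad\max_km_i(k)-m_i(\bar z_i)\ge2\epsilon.$$
By Proposition 1, the first event has probability at most $(C\epsilon+o(1))\bar\rho$. The second has probability $o(\bar\rho)$ by Lemma 3, and the third has negligible probability. So $\mathbb P(\bar z_i\ne k_i^*)=o(\bar\rho)$ uniformly in $i$. We may thus treat both claims together, with the *target* of object $i$ equal to either $z_i$ or $k_i^*$.

**Step 2: the upper bounds.** By (11), we may generate the inputs independently from $\mu^\circ$. By Lemma 1, they are then w.o.p. within Hamming distance $o(n)$ of $w$, and hence of $z$.

On this event, comparing the objective (1) at $\widehat z$ and at $z$ gives $\operatorname{Mis}(\widehat z,z)=o(1)$. After $\widehat z$ is aligned to $z$, all optimal permutations in (1) are the identity. So $\widehat z$ minimizes $\sum_jd_H(y,z^j)$, and it assigns each object its majority label whenever one exists.

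For the refinement, the average co-clustering frequency of object $i$ with cluster $k$ of an input is $N^{-1}\sum_j1\{z_i^j=k\}+o(1)$, uniformly in $i$ and $k$. It too selects the majority label. For both procedures, it remains to bound the probability that the target receives fewer than $N/2$ votes.

Given $(A,w,x)$, the vector $(z_1,z_1^1,\dots,z_1^N)$ has law $\eta^\circ\otimes m_1^{\otimes N}$. By Lemma 3, replacing this law by $\eta^{\otimes(N+1)}$ changes the square root of any unconditional probability by $o(\sqrt{\bar\rho})$. The required probability is therefore $\mathbb E\phi(\eta)+o(\bar\rho)$, where $\phi$ is, for the two targets respectively,
$$\phi_W(u)=\sum_ku_k\,\mathbb P\big(\mathrm{Bin}(N,u_k)<N/2\big),\qquad\phi_V(u)=\mathbb P\big(\mathrm{Bin}(N,\max_ku_k)<N/2\big).$$

Let $\beta$ be the median of $N$ independent uniform variables. Its density is $N\binom{N-1}{(N-1)/2}(b(1-b))^{(N-1)/2}$, and $\mathbb P(\mathrm{Bin}(N,p)<N/2)=\mathbb P(\beta>p)$. Using symmetry, the identity $u_v\cosh(v/2)=e^{v/2}/2$ and Fubini's theorem,
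$$\mathcal M_{kl}(\phi_W)=\frac12\int_{\mathbb R}e^{v/2}\,\mathbb P(\beta>u_v)\,dv=\mathbb E\sqrt{\frac\beta{1-\beta}}=W_N,$$
$$\mathcal M_{kl}(\phi_V)=\int_0^\infty\cosh(v/2)\,\mathbb P(\beta>u_v)\,dv=\mathbb E\frac{(2\beta-1)_+}{\sqrt{\beta(1-\beta)}}=V_N.$$
Proposition 1 gives the upper bounds. The product formula for $W_N$ follows from $W_N/W_{N+2}=(N+1)^2/(N(N+2))$ and $W_N\to1$.

**Step 3: the other coordinates of the draws do not help.** Let $T$ be any aggregator. Choose $\varepsilon_n'\to0$ so that w.o.p. $z^1$ is within $\varepsilon_n'$ of both $z$ and $\bar z$ in $\operatorname{Mis}$. Replace $T$ by $z^1$ whenever $\operatorname{Mis}(T,z^1)>2\varepsilon_n'$. This increases either risk by at most a negligible amount, and afterwards $\operatorname{Mis}(T,z)=o(1)$ w.o.p.

Let $T_i$ be the $i$th label of $T$ after alignment to $z_{-i}$. Up to $o(\bar\rho)$, the risk is the average over $i$ of the probability that $T_i$ misses its target. We bound this probability for $i=1$; the bound is uniform in $i$ and $T$.

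Extend each input to a posterior draw of the parameters and labels, and align it to $z_{-1}$. Write the result as $(x^j,\xi_j)$, where $\xi_j$ is its label for object 1. Then $T_1$ is a function of $x$ and these draws, apart from independent tie-breaking.

Fix a regular $x$. Let $\mathcal N=\{x':s(x,x')\le\varepsilon_n\}$, and let $\mu^-$ be the posterior of $(\theta,z_{-1})$ given $A_{-1}$, conditioned on $\mathcal N$. The $K!$ relabelings of $\mathcal N$ are disjoint. By symmetry and Bayes' rule, an aligned draw conditioned on $x^j\in\mathcal N$ has law proportional to
$$\mu^-(dx')\,F_k^{x'}(a)\ \propto\ \mu^-(dx')\,\eta(k)\,e^{\Delta_k}.$$
Reweighting a probability measure by $e^\Delta$ and normalizing moves it by at most the mean of $|e^\Delta-1|$ in total variation. Also $(e^{\Delta_k}-1)^2\le2\psi(\Delta_k)$, and $x^j\in\mathcal N$ w.o.p. by Lemma 1. Since $a$ is independent of $A_{-1}$ given $x$, Lemma 2 and the Cauchy–Schwarz inequality give
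$$\mathbb E\Big[r(\eta)\,\mathrm{TV}\big(\mathrm{Law}(x^j,\xi_j\mid x,A),\ \mu^-\otimes\eta\big)\Big]\le C\sqrt{\varepsilon_n}\,\bar\rho+\mathrm{negl}.$$

Fix $\epsilon>0$ and count only errors on the event $r(\eta)\ge\epsilon$. By the last display, we may replace all $N$ draws by independent draws from $\mu^-\otimes\eta$ at a cost of $o(\bar\rho)$. After this replacement, $(x^1,\dots,x^N)$ is independent of $(a,z_1,\xi)$ given $x$. Conditionally on $x,x^1,\dots,x^N$ and the tie-breaking, the aggregator is thus one of the finitely many rules $g:[K]^N\to[K]$, applied to $\xi$. Its counted error is $\mathbb E_x\phi_g(\eta)$, where
$$\phi_g(u)=1\{r(u)\ge\epsilon\}\sum_{\xi\in[K]^N}\big(1-\chi_{g(\xi)}(u)\big)\prod_ju_{\xi_j}.$$
Here $\chi_k(u)=u_k$ for the target $z_1$, and $\chi_k(u)=1\{k=\operatorname{argmax}u\}$ for the target $k_1^*$. Proposition 1 applies to every $\phi_g$.

Majority rule minimizes each $\mathcal M_{kl}(\phi_g)$. To see this, parametrize the edge by $p=u_k$ and consider a vote vector with $b>N/2$ votes for $k$ and the rest for $l$. Answering $l$ in place of $k$ adds the integral of
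$$p^b(1-p)^{N-b}(\chi_k-\chi_l)$$
against a measure symmetric under $p\leftrightarrow1-p$. The last factor is antisymmetric and is nonnegative for $p>\frac12$. Pairing $p$ with $1-p$ shows that the integral is nonnegative. A third label does no better, since its $\chi$ vanishes on this edge.

Consequently, with $\phi=\phi_W$ or $\phi_V$, every aggregator has risk at least
$$\big(\mathcal M_{12}(1\{r\ge\epsilon\}\phi)-o(1)\big)\bar\rho.$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. Monotone convergence gives the constants $W_N$ and $V_N$, which completes the proof. ∎
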